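\documentclass[hidelinks,final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}

\begin{document}
\begin{frontmatter}
\title{Linear quantum systems with diagonal passive Hamiltonian and bounded frequencies: sharp limits under thermal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ma, Petersen and Woolley parametrized the pure Gaussian states that uncoupled oscillators can reach through a single dissipative channel, and asked how to make such a system optimally robust against thermal noise. We study this question when the frequencies lie in $[-\Omega,\Omega]$, the coupling strength is unrestricted, and every mode has its own bath with rate $\gamma$ and occupation $\bar n$. A system that generates its target exactly at $\gamma=0$ loses fidelity $\gamma J$ to first order. We prove that the infimum of $J$ is $(c_*+o(1))\Omega^{-1}(\sum_j\sqrt{w_j})^2$ as the number of modes grows, provided that the noise weights $w_j$ of the target stay bounded above and away from zero. The constant $c_*\approx1.628$ is explicit. We then allow $K$ channels, any number of modes and mixed steady states. The supremum of the logarithmic negativity, with its $2K$ largest terms removed, is shown to be asymptotic to $\frac{K\Omega}{\pi\gamma}\Li_2\big(\frac1{2\bar n+1}\big)$ as $\gamma/\Omega\to0$.
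\end{abstract}

\begin{keyword}
Linear quantum system, Pure Gaussian state, Diagonal Hamiltonian, Single dissipative channel, Thermal noise, Bode--Fano inequality, Logarithmic negativity.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Every pure Gaussian state is the steady state of some linear quantum system~\cite{KY12}. Since that system may be hard to build, much attention has been given to systems with a passive Hamiltonian and only one engineered reservoir~\cite{MPW17,MWPY17,YC20,ZV21}. In an experiment, this reservoir has to compete with thermal noise on every mode. Making it stronger does not settle the matter, because a very strong reservoir freezes one collective mode and decouples from the others.

Ma, Petersen and Woolley~\cite{MPW17} considered $N$ uncoupled oscillators with a single coupling operator $\hat L$. They found all the pure states that can be generated; these are products of certain one-mode and two-mode states. They left open the effect of thermal noise on purity and entanglement, and the design of an optimally robust $\hat L$. Later, Yanay and Clerk~\cite{YC20} derived approximate relaxation rates for a single reservoir, finding a $1/N$ scaling and an impedance matching condition. Zippilli and Vitali~\cite{ZV21} compared Hamiltonians numerically and asked which is the most resistant to imperfections. Limits of other kinds are known for relaxation times in terms of the dissipation strength~\cite{PC24}, for feedback based on monitoring the bath~\cite{GMS13}, and for two-mode dissipative squeezing~\cite{M26}. To our knowledge, the best performance of a many-mode system with a fixed number of arbitrarily strong channels has not been determined.

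In this paper, we confine the frequencies to $[-\Omega,\Omega]$ and give all modes independent, identical baths. We obtain three limits, each with a matching construction. The first concerns single-channel systems that generate a target of~\cite{MPW17} exactly in the absence of noise. Let $m_j$ be the mean occupation of mode $j$ in the target, and let $w_j=\bar n+(2\bar n+1)m_j$. If the $w_j$ stay bounded above and away from zero, the best first-order loss of fidelity is
\[
(c_*+o(1))\,\frac{\gamma}{\Omega}\Big(\sum_{j=1}^N\sqrt{w_j}\Big)^2\qquad(N\to\infty).
\]
Perfect impedance matching across the band would give the constant $\pi/2$. It cannot be achieved, and $c_*\approx1.628$ is the value of a variational problem with a Bode--Fano constraint. Second, for $N\ge2$ the same systems relax at a rate of at most $\Omega\tan(\pi/2N)$, and we identify the case of equality. Third, we drop the purity requirement and allow $K$ channels and arbitrarily many modes. The logarithmic negativity without its $2K$ largest terms is then bounded, and we find the exact asymptotics of its supremum as $\gamma/\Omega\to0$.

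Several of our tools come from elsewhere. The description of a rank-one damped system by a Blaschke product is the finite case of Clark's theory~\cite{C72}. Minimizing a Lyapunov trace over dampers is a standard problem in mechanics~\cite{V90,CNRV04}. Matching constraints go back to Bode and Fano~\cite{F50}, and Churilov~\cite{C26} recently used one to find the least worst-case reflection of a multiresonator memory with a given external coupling rate. Our eigenvalue bound uses the rational function method of Penzl~\cite{P00} and of Beckermann and Townsend~\cite{BT17}. The construction that attains it uses the commuting collective variables of back-action evading measurement~\cite{TC12,WC13}.

Section~\ref{sec:pre} describes the model and Section~\ref{sec:con} states the constraints. Section~\ref{sec:rob} treats robustness and speed, and Section~\ref{sec:ent} treats entanglement. Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

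\textit{Notation.} The adjoint of an operator is marked by $*$, the conjugate transpose of a matrix by $\dagger$, and complex conjugation by a bar. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. We write $\ln^+t=\max\{\ln t,0\}$ and $\Li_2(t)=\sum_{k\ge1}t^k/k^2$. Integrals without limits are over $\mathbb R$.

\section{Preliminaries}\label{sec:pre}
Let $\hat x=[\hat q_1\cdots\hat q_N\;\hat p_1\cdots\hat p_N]^\top$, $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$ and $\Sigma=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The system has Hamiltonian $\hat H=\frac12\hat x^\top G\hat x$ and coupling vector $\hat L=C\hat x$, where $C\in\mathbb C^{K\times2N}$. As in~\cite{MPW17}, thermal noise is modelled by the further coupling operators $\sqrt{\gamma(\bar n+1)}\,\hat a_j$ and $\sqrt{\gamma\bar n}\,\hat a_j^*$, $1\le j\le N$. Put
\[
\nu=\bar n+\tfrac12,\qquad \mathcal A_\gamma=\Sigma\big(G+\im(C^\dagger C)\big)-\tfrac\gamma2I .
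\]
If $\mathcal A_\gamma$ is Hurwitz, the steady state is Gaussian with zero mean, and its covariance matrix solves
\begin{equation}\label{lya}
\mathcal A_\gamma V+V\mathcal A_\gamma^\top+\Sigma\re(C^\dagger C)\Sigma^\top+\gamma\nu I=0.
\end{equation}

Let $\psi$ be a zero-mean pure Gaussian state with covariance matrix $V_0$. The system \emph{generates} $\psi$ if $\mathcal A_0$ is Hurwitz and $V=V_0$ at $\gamma=0$. Its \emph{sensitivity} $J$ is then defined by the expansion of the fidelity,
\begin{equation}\label{Jdef}
\det(V+V_0)^{-1/2}=1-\gamma J+O(\gamma^2).
\end{equation}
The purity is $\det(2V)^{-1/2}=1-2\gamma J+O(\gamma^2)$, so $J$ governs both quantities.

A \emph{nullifier} of $\psi$ is a complex linear combination of the quadratures that annihilates $\psi$. The nullifiers form an $N$-dimensional space on which $[\hat f_1,\hat f_2^*]$ is an inner product. We use the following coordinate-free form of~\cite[Lemma~1]{MPW17}.

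\begin{lem}[\cite{KY12}]\label{lem:KY}
Suppose that $\mathcal A_0$ is Hurwitz. The system generates $\psi$ if and only if the entries of $\hat L$ are nullifiers of $\psi$ and the map $\hat f\mapsto[\hat f,\hat H]$ sends nullifiers to nullifiers.
\end{lem}

Given a bipartition of the modes, let $\tilde V$ be obtained from $V$ by reversing the momenta on one side. Let $\tilde\nu_1\le\dots\le\tilde\nu_N$ be its symplectic eigenvalues. The logarithmic negativity~\cite{VW02} and its trimmed version are
\[
\mathcal E=\sum_{k\ge1}\ln^+\frac1{2\tilde\nu_k},\qquad
\mathcal E^\circ=\sum_{k>2K}\ln^+\frac1{2\tilde\nu_k}.
\]
A sufficiently strong reservoir can squeeze the collective mode on which it acts by any amount, so $\mathcal E$ is unbounded even for $N=2$. Trimming removes this effect.

\section{Constraints}\label{sec:con}
We consider the following constraints, of which the first two are those of~\cite{MPW17}.
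\begin{enumerate}
\item[(C1)] $\hat H=\sum_{j=1}^N\frac{\omega_j}2(\hat q_j^2+\hat p_j^2)$ with $\omega_j\in\mathbb R$.
\item[(C2)] There is one designed channel, i.e., $K=1$.
\item[(C3)] $|\omega_j|\le\Omega$ for all $j$.
\end{enumerate}
The $\omega_j$ are detunings in a rotating frame, so (C3) limits the available bandwidth. Some such limit is needed, since the substitution $(\hat H,\hat L)\to(t\hat H,\sqrt t\hat L)$ has the same effect on $V$ as $\gamma\to\gamma/t$. By the same scaling, \emph{we set $\Omega=1$ in all lemmas and proofs}. No bound is placed on $\hat L$.

A \emph{generator} of $\psi$ is a system that satisfies (C1) and (C2) and generates $\psi$. A state is \emph{admissible} if it has a generator. Thus the admissible states are exactly those of~\cite[Theorem~1]{MPW17}. For such a state, we set
\[
m_j=\langle\psi|\hat a_j^*\hat a_j|\psi\rangle,\qquad w_j=\bar n+(2\bar n+1)m_j,\qquad S=\sum_{j=1}^N\sqrt{w_j}.
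\]

\section{Robustness}\label{sec:rob}
This section determines the best sensitivity and the best relaxation rate of a generator. Four lemmas prepare the proofs. The first restates the structure found in~\cite{MPW17} in a form that lists all generators.

\begin{lem}\label{lem:normal}
Let $\psi$ be admissible. There are an involution $j\mapsto j'$ and an orthonormal basis of nullifiers $\hat c_j=u_j\hat a_j+v_j\hat a_{j'}^*$ with $|v_j|^2=m_j=m_{j'}$. The generators of $\psi$ are exactly the systems satisfying (C1) and (C2) in which the $\omega_j$ are distinct, $\omega_{j'}=-\omega_j$ whenever $v_j\ne0$, and $\hat L=\sum_jg_j\hat c_j$ with all $g_j\ne0$. After absorbing phases into the $\hat c_j$ so that $g_j>0$, we have
\begin{equation}\label{Jtime}
J=\sum_{j=1}^Nw_j\int_0^\infty\|e^{At}e_j\|^2dt,\qquad A=-i\diag[\omega_1,\dots,\omega_N]-\tfrac12gg^\top,
\end{equation}
where $e_j$ is the $j$th unit vector.
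\end{lem}

\begin{proof}
Take a generator. By Lemma~\ref{lem:KY}, $\hat f\mapsto[\hat f,\hat H]$ acts on the nullifiers, and it is self-adjoint there. Choose an orthonormal eigenbasis $\hat c_j$ with eigenvalues $\omega_j'$ and with $\hat L=\sum g_j\hat c_j$, $g_j\ge0$. The drift matrix of $\hat c$ is $-i\diag[\omega'_j]-\frac12gg^\top$. It is Hurwitz exactly when the $\omega_j'$ are distinct and all $g_j\neq0$.

An eigenvector with eigenvalue $\omega'$ is a combination of the $\hat a_k$ with $\omega_k=\omega'$ and the $\hat a_k^*$ with $\omega_k=-\omega'$. Some $\hat a_k$ must occur, because $[\hat c_j,\hat c_j^*]>0$. Hence the $N$ distinct numbers $\omega'_j$ are the $\omega_j$, and after relabelling $\hat c_j$ has the stated form with $\omega_{j'}=-\omega_j$. If $-\omega_j$ is not a frequency, we put $j'=j$ and $v_j=0$. The commutation relations give $|u_j|^2-|v_j|^2=1$ and $u_jv_{j'}=u_{j'}v_j$. Therefore $|v_j|=|v_{j'}|$ and $\hat a_j=\bar u_j\hat c_j-v_{j'}\hat c_{j'}^*$, so $m_j=|v_j|^2$.

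No nonzero nullifier consists of creation operators alone. Thus $\hat c_j$ is determined by $\psi$ up to a phase, and every generator has the stated form. Conversely, a system of this form has $[\hat c_j,\hat H]=\omega_j\hat c_j$ and is a generator by Lemma~\ref{lem:KY}.

With noise, the matrix $\Pi=[\langle\hat c_k^*\hat c_j\rangle]_{j,k}$ satisfies $A\Pi+\Pi A^\dagger-\gamma\Pi+\gamma\diag[w_j]=0$, since $\diag[w_j]$ is its value in the thermal state. In the quadratures of the $\hat c_j$ we have $V_0=I/2$, so the left side of~\eqref{Jdef} is $1-\tr\Pi+O(\gamma^2)$. This gives~\eqref{Jtime}.
\end{proof}

An admissible state therefore consists of entangled pairs, vacuum modes and at most one unpaired squeezed mode, which must have frequency zero. We call it \emph{exceptional} if $N$ is even and the unpaired squeezed mode is present. An exceptional state contains a vacuum mode, by parity. Any other admissible state can be generated with any set of $N$ distinct frequencies that is symmetric about zero.

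Put $\kappa_j=g_j^2$, and write the eigenvalues of $A$ as $-y_k-ix_k$ with $y_k>0$. Define
\[
z_k=x_k+iy_k,\qquad f(z)=\frac12\sum_{j=1}^N\frac{\kappa_j}{z-\omega_j},\qquad\Theta=\frac{1-if}{1+if}.
\]

\begin{lem}\label{lem:poles}
We have $\Theta(z)=\prod_k(z-z_k)/(z-\bar z_k)$. On the real line, $\Theta=e^{i\phi}$ with $\phi(-\infty)=0$ and
\begin{equation}\label{Pdef}
P(x)\triangleq\frac{\phi'(x)}{2\pi}=\frac1\pi\sum_{k=1}^N\frac{y_k}{(x-x_k)^2+y_k^2}.
\end{equation}
The frequencies are the points where $\phi=\pi,3\pi,\dots,(2N-1)\pi$, and $\kappa_j=4/\phi'(\omega_j)$. Any $N$ points $z_k$ in the upper half-plane arise from some distinct $\omega_j$ and positive $\kappa_j$. Finally, (C3) holds if and only if
\begin{equation}\label{band}
\sum_{k=1}^N\arg(1\pm x_k+iy_k)\le\frac\pi2\quad\text{for both signs}.
\end{equation}
\end{lem}

\begin{proof}
The determinant formula for a rank-one update gives $\prod_k(z-\bar z_k)=\det(z-iA)=(1+if)\prod_j(z-\omega_j)$. This yields the product and~\eqref{Pdef}. On the real line $f=-\tan(\phi/2)$, whose poles and residues give $\omega_j$ and $\kappa_j$. Conversely, for any $z_k$ the function $-\tan(\phi/2)$ is rational of degree $N$, vanishes at infinity, and has $N$ real poles with positive residues. So it has the form of $f$. Lastly, (C3) says that $\phi(-1)\le\pi$ and $2\pi N-\phi(1)\le\pi$, which is~\eqref{band}.
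\end{proof}

Adding the two inequalities in~\eqref{band}, we obtain
\begin{equation}\label{theta}
\sum_{k=1}^N\theta_k\le\pi,\qquad\theta_k\triangleq\arg\frac{1+z_k}{1-z_k}=\int_{|x|>1}\frac{y_k\,dx}{(x-x_k)^2+y_k^2}.
\end{equation}

\begin{lem}\label{lem:dens}
The functions
\begin{equation}\label{pj}
p_j(x)=\frac{\kappa_j}{2\pi(x-\omega_j)^2(1+f(x)^2)}
\end{equation}
are probability densities with $\sum_jp_j=P$. Moreover,
\begin{gather}
J=\pi\int\Big(\sum_jw_jp_j\Big)P\,dx,\label{Jfreq}\\
\sum_j\Big|\int\frac{\Theta(x)p_j(x)}{x-\zeta}\,dx\Big|\le\frac1{2|\im\zeta|}\qquad(\zeta\notin\mathbb R).\label{osc}
\end{gather}
\end{lem}

\begin{proof}
Since $A+A^\dagger=-gg^\top$, the functions $r_j(t)=g^\top e^{At}e_j$ are orthonormal in $L^2(0,\infty)$, and $\|e^{At}e_j\|^2=\int_t^\infty|r_j|^2$. The Sherman--Morrison formula gives
\[
\varphi_j(z)\triangleq\frac{-i}{\sqrt{2\pi}}\int_0^\infty r_j(t)e^{izt}dt=\frac{g_j\,(1+\Theta(z))}{\sqrt{8\pi}\,(z-\omega_j)}.
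\]
On the real line $|\varphi_j|^2=p_j$, and $\varphi_j$ equals $e^{i\phi/2}$ times a real function. By Plancherel's theorem, $\int p_j=1$ and
\[
\int_0^\infty\|e^{At}e_j\|^2dt=\int_0^\infty t|r_j|^2dt=\int\im(\bar\varphi_j\varphi_j')\,dx=\frac12\int\phi'p_j\,dx .
\]
This is~\eqref{Jfreq}. Also $\sum_jp_j=-f'/(\pi(1+f^2))=P$.

For~\eqref{osc}, note that $\Theta p_j=\varphi_j^2$ on the real line. By the residue theorem, the $j$th integral is $0$ if $\im\zeta<0$ and $2\pi i\varphi_j(\zeta)^2$ if $\im\zeta>0$. In the second case Bessel's inequality gives $\sum_j|\varphi_j(\zeta)|^2\le1/(4\pi\im\zeta)$.
\end{proof}

Although $|\Theta|=1$ on the real line, a limit of such functions can have smaller modulus there. The next lemma is a Bode--Fano inequality for the limit. It does not involve the coupling strength.

\begin{lem}\label{lem:BF}
Suppose that a sequence of functions $\Theta$, each satisfying~\eqref{theta}, converges to $\Theta_\infty$ locally uniformly in the upper half-plane. Then the boundary function $h=-\ln|\Theta_\infty|\ge0$ satisfies
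\begin{equation}\label{BF}
\int_{-1}^1\frac{h(x)}{1-x^2}\,dx\le\pi^2 .
\end{equation}
\end{lem}

\begin{proof}
The map $z\mapsto(1+z)/(1-z)=re^{i\vartheta}$ is an automorphism of the upper half-plane. Let it send $z_k$ to $r_ke^{i\theta_k}$. Then
\[
\ln\Big|\frac{z-\bar z_k}{z-z_k}\Big|=\ln\Big|\frac{re^{i\vartheta}-r_ke^{-i\theta_k}}{re^{i\vartheta}-r_ke^{i\theta_k}}\Big|=\sum_{l\ge1}\frac2l\,e^{-l|\ln(r/r_k)|}\sin l\vartheta\,\sin l\theta_k .
\]
For fixed $\vartheta\in(0,\pi)$, the integral of this expression against $dr/r$ is
\[
\sum_{l\ge1}\frac{4\sin l\vartheta\sin l\theta_k}{l^2}=2\min\{\vartheta,\theta_k\}\big(\pi-\max\{\vartheta,\theta_k\}\big)\le2\pi\theta_k .
\]
By~\eqref{theta}, the integral of $-\ln|\Theta|$ against $dr/r$ is at most $2\pi^2$. Apply Fatou's lemma along the sequence, and again as $\vartheta\downarrow0$, which is a nontangential approach to $(-1,1)$. On that interval $dr/r=2\,dx/(1-x^2)$, and~\eqref{BF} follows.
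\end{proof}

We can now define the constant. For $0<\mu<1$, let
\[
h_*(x)=\arcosh\sqrt{\frac{1-x^2}{\mu}}\quad\text{if }x^2<1-\mu,\qquad h_*(x)=0\quad\text{otherwise}.
\]
As $\mu$ increases, $\int_{-1}^1h_*/(1-x^2)\,dx$ decreases continuously from $\infty$ to $0$. Fix the unique $\mu$ for which it equals $\pi^2$, and put
\begin{equation}\label{cstar}
c_*=\pi\Big/\int_{-1}^1\tanh h_*(x)\,dx .
\end{equation}
Clearly $c_*>\pi/2$. Numerically, $\mu\approx0.0180$ and $c_*\approx1.628$. For each $x\in(-1,1)$, the value $h_*(x)$ maximizes the concave function $h\mapsto\tanh h-\mu h/(1-x^2)$ on $[0,\infty)$. Integrating, we find that
\begin{equation}\label{var}
\int_{-1}^1\tanh h\,dx\le\frac\pi{c_*}\qquad\text{for every $h\ge0$ satisfying~\eqref{BF}}.
\end{equation}

\begin{thm}\label{thm:rob}
For an admissible state $\psi$, let $J_{\rm opt}(\psi)$ be the infimum of $J$ over its generators subject to (C3).

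(i) Every admissible state satisfies $J_{\rm opt}\ge\frac{\pi}{2\Omega}\big(S-\max_j\sqrt{w_j}\big)^2$.

(ii) Fix $0<w_-\le w_+$. Along any sequence of admissible states with $N\to\infty$ and $w_-\le w_j\le w_+$ for all $j$,
\[
J_{\rm opt}=(c_*+o(1))\,\frac{S^2}\Omega .
\]
\end{thm}

\begin{proof}
\emph{Lower bounds.} We may assume $S>0$. Put $\rho=S^{-1}\sum_j\sqrt{w_j}\,p_j$ and $\eta=S^{-1}\max_j\sqrt{w_j}$. Then $\rho$ is a probability density and $\rho\le\eta P$. By~\eqref{Jfreq}, the Cauchy--Schwarz inequality and~\eqref{theta},
\begin{equation}\label{rho}
J\ge\pi S^2\int\rho^2dx,\qquad\int_{-1}^1\rho\,dx\ge1-\eta .
\end{equation}
Hence $\int\rho^2\ge(1-\eta)^2/2$, which proves (i).

In (ii) we have $\eta\to0$. Take any generators subject to (C3). Pass to a subsequence along which $J/S^2$ tends to its lower limit and, by Montel's theorem, $\Theta\to\Theta_\infty$ locally uniformly. The Poisson kernels span a dense subspace of $L^1(\mathbb R)$. Therefore $\Theta\to\Theta_\infty$ and $\Theta^2\to\Theta_\infty^2$ in the weak-$*$ topology of $L^\infty(\mathbb R)$.

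By~\eqref{osc}, $\int\Theta\rho/(x-\zeta)\,dx\to0$ for every nonreal $\zeta$. The functions $1/(x-\zeta)$ span a dense subspace of $C_0(\mathbb R)$, and $\int|\Theta\rho|=1$. So $\int\beta\Theta\rho\,dx\to0$ for every continuous complex function $\beta$ with compact support in $(-1,1)$. Consequently, the left side of
\[
\Big(\int_{-1}^1\rho\,\big(1-\re(\beta\Theta)\big)dx\Big)^2\le\int\rho^2dx\;\int_{-1}^1\big(1-\re(\beta\Theta)\big)^2dx
\]
tends to $1$. Since $|\Theta|=1$, the last integral tends to
\[
\int_{-1}^1\Big(1-2\re(\beta\Theta_\infty)+\tfrac12|\beta|^2+\tfrac12\re(\beta^2\Theta_\infty^2)\Big)dx .
\]
Now let $\beta$ approach $2\bar\Theta_\infty/(1+|\Theta_\infty|^2)$ in $L^2(-1,1)$. The expression above then approaches
\[
\int_{-1}^1\frac{1-|\Theta_\infty|^2}{1+|\Theta_\infty|^2}\,dx=\int_{-1}^1\tanh h\,dx\le\frac\pi{c_*},
\]
by Lemma~\ref{lem:BF} and~\eqref{var}. Together with~\eqref{rho}, this gives $\liminf J/S^2\ge c_*$.

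\emph{Construction.} Suppose first that the states are not exceptional. Fix $\epsilon>0$ and $0<b<\sqrt{1-\mu}$, and put $B=\int_{-b}^b\tanh h_*$. Round each $w_j$ up to an integer power of $1+\epsilon$. This can only increase~\eqref{Jfreq}, and it multiplies $S^2$ by at most $1+\epsilon$. The weights now take finitely many values $W_a$. By passing to subsequences, we may assume that the fraction of modes with weight $W_a$ tends to a limit $\alpha_a$. Then $S/N\to\lambda\triangleq\sum_a\alpha_a\sqrt{W_a}$. It suffices to construct generators with
\begin{equation}\label{goal}
\limsup J/N^2\le\pi\lambda^2/B,
\end{equation}
because $\epsilon$ is arbitrary and $\pi/B\to c_*$ as $b\uparrow\sqrt{1-\mu}$.

Partition $[-b,b]$ into sets $I_a$, each symmetric about zero and a union of at most two intervals, such that $\int_{I_a}\tanh h_*=B\alpha_a\sqrt{W_a}/\lambda$. On $I_a$ define
\[
W(x)=W_a,\qquad n(x)=\frac{\lambda\tanh h_*(x)}{B\sqrt{W_a}},
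\]
and let both functions vanish outside $[-b,b]$. Then $n$ is an even, piecewise continuous probability density with $\int_{I_a}n=\alpha_a$. Both $n$ and $h_*$ are bounded above and away from zero on $[-b,b]$. Choose the points $z_k$ by
\begin{equation}\label{design}
\int_{-b}^{x_k}n\,dx=\frac{k-1/2}N,\qquad y_k=\frac{h_*(x_k)}{2\pi N\,n(x_k)},
\end{equation}
and let the $\omega_j$ and $\kappa_j$ be given by Lemma~\ref{lem:poles}. As $h_*$ is even,
\begin{equation}\label{slack}
\sum_k\arg(1\pm x_k+iy_k)\le\sum_k\frac{y_k}{1\pm x_k}\longrightarrow\frac1{2\pi}\int_{-b}^b\frac{h_*\,dx}{1-x^2}<\frac\pi2 .
\end{equation}
So (C3) holds for large $N$.

The $z_k$ are symmetric about the imaginary axis, so the frequencies are symmetric about zero. The measures $N^{-1}P\,dx$ converge weakly to $n\,dx$. The number of frequencies in an interval differs from the integral of $P$ over it by at most one. Hence $I_a$ contains $\alpha_aN+o(N)$ frequencies. Paired modes have equal weights. We can therefore assign the frequencies as Lemma~\ref{lem:normal} requires, in such a way that $w_j=W(\omega_j)$ for all but $o(N)$ indices.

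\emph{Sensitivity of the construction.} The gaps $x_{k+1}-x_k$ and the widths $y_k$ lie between two positive multiples of $1/N$. Thus $P=O(N)$ uniformly. Suppose that $x_k$ tends to a point $x\in(-b,b)$ where $n$ is continuous. By dominated convergence in~\eqref{Pdef} and Poisson summation,
\[
\frac1{Nn(x)}P\Big(x_k+\frac t{Nn(x)}\Big)\longrightarrow\frac1\pi\sum_{l\in\mathbb Z}\frac{h_*(x)/2\pi}{(t-l)^2+(h_*(x)/2\pi)^2}=\sum_{l\in\mathbb Z}e^{-|l|h_*(x)}e^{2\pi ilt}.
\]
The mean square of the limit over a period is $\sum_le^{-2|l|h_*(x)}=\coth h_*(x)$. Summing over the cells $[x_k,x_{k+1}]$ and using bounded convergence, we obtain
\begin{equation}\label{limit}
\frac1{N^2}\int WP^2dx\longrightarrow\int_{-b}^bWn^2\coth h_*\,dx=\frac{\lambda^2}B .
\end{equation}

Fix $\delta>0$, and call $j$ good if $W=w_j$ throughout $[\omega_j-\delta,\omega_j+\delta]$. All but $O(\delta)N+o(N)$ indices are good, and each index contributes $O(N)$ to~\eqref{Jfreq}. By~\eqref{pj}, the mass of $p_j$ outside $[\omega_j-\delta,\omega_j+\delta]$ is at most $\kappa_j/(\pi\delta)$. Taking the trace of $A$ gives $\sum\kappa_j=2\sum y_k=O(1)$. It follows that
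\[
J\le\pi\int WP^2dx+O(N/\delta)+O(\delta)N^2+o(N^2).
\]
Letting $N\to\infty$ and then $\delta\to0$, we deduce~\eqref{goal} from~\eqref{limit}.

\emph{Exceptional states.} Remove one vacuum mode and apply the construction to the other modes. We have $P=O(1)$ near $x=1$. By the strict inequality in~\eqref{slack}, $f=-\tan(\phi/2)$ is therefore bounded on a fixed neighbourhood $\mathcal U$ of $1$, uniformly for large $N$. Restore the vacuum mode with frequency $1$ and $\kappa=1/N$. This adds $1/(2N(x-1))$ to $f$.

Outside $\mathcal U$, the old densities~\eqref{pj} change by a factor $1+O(1/N)$, because $\ln(1+f^2)$ is Lipschitz in $f$. On $\mathcal U$ they grow by at most a bounded factor. The new density has integral one and is $O(N)$ everywhere; on $\mathcal U$ this follows from $t^2+(tf+\kappa/2)^2\ge\kappa^2/(4(1+f^2))$ with $t=x-1$. By~\eqref{Jfreq}, $J$ increases by at most $O(N)$, so~\eqref{goal} still holds.
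\end{proof}

The \emph{relaxation rate} of a generator is $\min_ky_k$, the distance from the spectrum of $\mathcal A_0$ to the imaginary axis. Inequality~\eqref{theta} bounds it sharply for every $N\ge2$.

\begin{thm}\label{thm:speed}
Let $N\ge2$. A generator subject to (C3) has relaxation rate at most $\Delta=\Omega\tan(\pi/2N)$. Equality holds if and only if, up to relabelling,
\[
\omega_j=\Delta\cot\frac{(2j-1)\pi}{2N},\qquad\kappa_j=\frac{2\Delta}{N\sin^2\frac{(2j-1)\pi}{2N}} .
\]
Every admissible state that is not exceptional has a generator with these parameters.
\end{thm}

\begin{proof}
For fixed $y_k$, the integral in~\eqref{theta} is smallest exactly when $x_k=0$. So $\theta_k\ge2\arctan y_k$ and $\sum_k\arctan y_k\le\pi/2$. This gives the bound, with equality exactly when all $z_k=i\Delta$. These points satisfy~\eqref{band}, and $\phi(-\Delta\cot t)=2Nt$ for $0<t<\pi$. Lemma~\ref{lem:poles} now gives the parameters, and the frequencies are symmetric about zero.
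\end{proof}

\section{Entanglement}\label{sec:ent}
We now drop (C2) and no longer ask for a pure state at $\gamma=0$. Throughout this section $\gamma>0$, and a \emph{system} is one that satisfies (C1) and (C3) and has $\mathcal A_\gamma$ Hurwitz. We again begin with the technical results. The first is standard.

\begin{lem}\label{lem:symp}
Let $V$ be real and positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_{2N}$ and symplectic eigenvalues $\nu_1\le\dots\le\nu_N$. For $t>0$, the number of $\nu_k<t$ equals the number of negative eigenvalues of $V+it\Sigma$. Moreover, $\sum_k\ln^+\frac1{2\nu_k}\le\frac12\sum_k\ln^+\frac1{2\lambda_k}$.
\end{lem}

\begin{proof}
By Williamson's theorem, $V+it\Sigma$ is congruent to a matrix with eigenvalues $\nu_k\pm t$. The singular values of $V^{-1/2}\Sigma V^{-1/2}$ are the $1/\nu_k$, each taken twice. Horn's inequality for the singular values of a product~\cite[Theorem~3.3.4]{HJ91} gives $\prod_{k\le l}\nu_k^{-2}\le\prod_{k\le2l}\lambda_k^{-1}$ for all $l$. Take $l$ to be the number of $\nu_k<1/2$.
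\end{proof}

For $j\ge1$, define
\[
\mathcal Z_j=\inf_{\re\zeta_1,\dots,\re\zeta_j>0}\;\max_{|x|\le1}\;\prod_{l=1}^j\Big|\frac{\gamma/2+ix-\zeta_l}{\gamma/2+ix+\bar\zeta_l}\Big|^2 .
\]
These numbers are nonincreasing in $j$ and satisfy $\mathcal Z_{j+l}\le\mathcal Z_j\mathcal Z_l$.

\begin{lem}\label{lem:eig}
For any system with $K$ channels, the eigenvalues $\lambda_1\le\dots\le\lambda_{2N}$ of $V$ satisfy $\lambda_k\ge\nu(1-\mathcal Z_j)$ whenever $k>2Kj$.
\end{lem}

\begin{proof}
Put $M=\frac\gamma2I-\Sigma G$ and $U=\nu I-V$. The matrix $M$ is normal, with eigenvalues $\gamma/2\pm i\omega_j$. By~\eqref{lya}, $v^\dagger(MU+UM^\dagger)v=0$ whenever $C\Sigma^\top v=\bar C\Sigma^\top v=0$. These equations define a subspace of $\mathbb C^{2N}$ of codimension at most $2K$. For $T_l=(M-\zeta_l)(M+\bar\zeta_l)^{-1}$, direct expansion gives
\[
U-T_lUT_l^\dagger=2\re\zeta_l\,(M+\bar\zeta_l)^{-1}(MU+UM^\dagger)(M^\dagger+\zeta_l)^{-1}.
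\]
Let $T=T_1\cdots T_j$. By telescoping, the form $U-TUT^\dagger$ vanishes on a subspace of codimension at most $2Kj$. Since $U\le\nu I$, unit vectors in this subspace satisfy $v^\dagger Vv\ge\nu(1-\|T\|^2)$. The claim follows from the Courant--Fischer theorem and the normality of $M$.
\end{proof}

To attain this bound, we build a filter out of auxiliary oscillators. The next lemma provides the filter.

\begin{lem}\label{lem:dense}
Let $\chi_*(s)$ be a complex linear combination of the functions $1/(s+\gamma/2+ix)$, $x\in[-1,1]$. Then $\chi_*$ is a uniform limit on $\re s\ge0$ of \emph{real} linear combinations of these functions.
\end{lem}

\begin{proof}
By the maximum principle it suffices to approximate in $C_0(i\mathbb R)$. A bounded real-linear functional on this space has the form $\chi\mapsto\re\int\chi(iy)\,dm(y)$, where $m$ is a finite complex measure. Suppose that it vanishes on the given functions, and put $F(z)=\int(iy+z)^{-1}dm(y)$ for $\re z>0$. Then $\re F(\gamma/2+ix)=0$ for $|x|\le1$, and hence for all real $x$ by analyticity. As $F$ is bounded on $\re z\ge\gamma/2$, its real part vanishes there. Thus $F$ is constant, and the constant is $F(+\infty)=0$. So the functional vanishes on $\chi_*$, and the Hahn--Banach theorem applies.
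\end{proof}

\begin{lem}\label{lem:build}
Let $x_1,\dots,x_n\in[-1,1]$ and $D=\diag[\gamma/2+ix_j]$. Suppose that $DU+UD^\dagger=uu^\dagger$, where $u\in\mathbb C^n$ and $0<U<I$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $U$. For every $\epsilon>0$, there are a system with $K=1$ and a bipartition such that
\[
\tilde\nu_k\le\nu(1-\sigma_k)+\epsilon,\qquad1\le k\le n .
\]
\end{lem}

\begin{proof}
Put $\Xi=(I-U)^{-1}$, $\ell=\Xi u$ and $D_1=D+\frac12u\ell^\dagger$. Then
\begin{equation}\label{observer}
D_1(I-U)+(I-U)D_1^\dagger=\gamma I,
\end{equation}
so $-D_1$ is Hurwitz. Let $\chi_*(s)=\frac12\ell^\dagger(s+D)^{-1}u$. The function $1+\chi_*=\det(s+D_1)/\det(s+D)$ is bounded away from zero on $\re s\ge0$. We also have $\Xi D+D^\dagger\Xi=\gamma\Xi^2-\ell\ell^\dagger$. Its diagonal gives $|\ell_j|^2=\gamma(\Xi^2-\Xi)_{jj}>0$. Using Lemma~\ref{lem:dense}, choose
\[
\chi(s)=\frac12\sum_l\frac{t_l}{s+\gamma/2+i\xi_l},\qquad t_l\in\mathbb R\setminus\{0\},\quad\xi_l\in[-1,1],
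\]
so close to $\chi_*$ that $1+\chi$ is also bounded away from zero on $\re s\ge0$.

Take modes $\hat a_j$ and $\hat b_j$ with frequencies $x_j$ and $-x_j$, and set
\[
\hat Q_j=(\hat a_j+\hat b_j^*)/\sqrt2,\qquad\hat P_j=(\hat a_j-\hat b_j^*)/\sqrt2 .
\]
Then $[\hat Q_j,\hat Q_k^*]=0$ and $[\hat P_j,\hat Q_k^*]=\delta_{jk}$. Add one mode for each $l$. If $t_l>0$, it has frequency $\xi_l$ and $\hat d_l$ denotes its annihilation operator. If $t_l<0$, it has frequency $-\xi_l$ and $\hat d_l$ denotes its creation operator. For a gain $r>0$, define
\[
\hat L=r\,\ell^\dagger\hat Q+\sum_l\sqrt{|t_l|}\,\hat d_l .
\]
Each operator $\hat f$ among the $\hat Q_j$, $\hat P_j$, $\hat d_l$ commutes with $\hat L$. Its Langevin equation is therefore
\[
\dot{\hat f}=-(\gamma/2+ix)\hat f-[\hat f,\hat L^*]\hat Y+\sqrt\gamma\,\hat f_{\rm in},\qquad\hat Y=\tfrac12\hat L+\hat A_{\rm in}.
\]
Here $x$ is the corresponding $x_j$ or $\xi_l$, $\hat A_{\rm in}$ is the vacuum input of the designed channel, and $\hat f_{\rm in}$ is a thermal input of symmetrized intensity $\nu$. In the order $(\hat Q,\hat d,\hat P)$ the drift matrix is block triangular. Its outer diagonal blocks are $-D$. The middle one has characteristic polynomial $(1+\chi(s))\prod_l(s+\gamma/2+i\xi_l)$. Hence $\mathcal A_\gamma$ is Hurwitz.

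Let a superscript $0$ mark the stationary solution with the $\hat Y$ term omitted. In transfer function notation,
\[
\hat Q=\hat Q^0,\qquad\hat P=\hat P^0-r(s+D)^{-1}\ell\,\hat Y,\qquad(1+\chi)\hat Y=\tfrac r2\ell^\dagger\hat Q^0+\tfrac12\sum_l\sqrt{|t_l|}\,\hat d_l^0+\hat A_{\rm in}.
\]
Define $\hat X_j=\hat Q_j+\epsilon_j\hat P_j$ with $\epsilon_j=u_j/(r^2\ell_j)$. As $r\to\infty$ with $\chi$ fixed, $\hat X$ converges in mean square to
\[
\sqrt\gamma\,\Big(I-\frac{(s+D)^{-1}u\ell^\dagger}{2(1+\chi(s))}\Big)(s+D)^{-1}\hat Q_{\rm in}.
\]
As $\chi\to\chi_*$, this transfer function converges in $L^2(i\mathbb R)$ to $\sqrt\gamma(s+D_1)^{-1}$, by the Sherman--Morrison formula. In view of~\eqref{observer}, the matrix $[\frac12\langle\hat X_j\hat X_k^*+\hat X_k^*\hat X_j\rangle]$ can thus be brought arbitrarily close to $\nu(I-U)$. All the moments $\langle\hat X_j\hat X_k\rangle$ vanish, since the same is true of the inputs.

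Put the modes $\hat b_j$ on one side of the bipartition. Reversing their momenta turns $\hat X_j$ into $((1+\epsilon_j)\hat a_j+(1-\epsilon_j)\hat b_j)/\sqrt2$. After division by $\sqrt{1+|\epsilon_j|^2}\to1$, these are the annihilation operators of $n$ modes. So in a suitable symplectic basis, $\tilde V$ has an $n$-mode principal submatrix whose symplectic eigenvalues are arbitrarily close to the $\nu(1-\sigma_k)$. A Hermitian matrix has at least as many negative eigenvalues as any of its principal submatrices, so the first part of Lemma~\ref{lem:symp} finishes the proof.
\end{proof}

\begin{thm}\label{thm:ent}
Fix $K\ge1$ and $\bar n\ge0$. Let $\mathcal E_{\rm opt}^\circ$ be the supremum of $\mathcal E^\circ$ over all $N$, all $K$-channel systems that satisfy (C1) and (C3) with $\mathcal A_\gamma$ Hurwitz, and all bipartitions. For every $\gamma>0$,
\begin{equation}\label{explicit}
\mathcal E^\circ_{\rm opt}\le\frac{K}{2\arsinh(\gamma/2\Omega)}\Li_2\Big(\frac1{2\bar n+1}\Big).
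\end{equation}
As $\gamma/\Omega\to0$,
\begin{equation}\label{capacity}
\mathcal E^\circ_{\rm opt}=(1+o(1))\,\frac{K\Omega}{\pi\gamma}\Li_2\Big(\frac1{2\bar n+1}\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $\Phi(t)=\ln^+\frac1{2\nu(1-e^{-t})}$. This function is nonincreasing, and the substitution $v=1-e^{-t}$ gives
\begin{equation}\label{dilog}
\int_0^\infty\Phi\,dt=\int_0^{1/2\nu}\frac{\ln(1/2\nu v)}{1-v}\,dv=\Li_2\Big(\frac1{2\nu}\Big).
\end{equation}

\emph{Upper bounds.} The matrices $\tilde V$ and $V$ have the same eigenvalues. Form $V'$ from $\tilde V$ by replacing $\lambda_k$ with $\max\{\lambda_k,1/2\}$ for $k\le2K$. This is a change of rank at most $2K$. By the first part of Lemma~\ref{lem:symp}, $\tilde\nu_{k+2K}$ is at least the $k$th symplectic eigenvalue of $V'$. The second part, applied to $V'$, and Lemma~\ref{lem:eig} now give
\begin{equation}\label{sumZ}
\mathcal E^\circ\le\frac12\sum_{k>2K}\ln^+\frac1{2\lambda_k}\le K\sum_{j\ge1}\Phi(-\ln\mathcal Z_j).
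\end{equation}
Taking all $\zeta_l=\sqrt{1+\gamma^2/4}$ shows that $-\ln\mathcal Z_j\ge2j\arsinh(\gamma/2)$. Comparison of the sum with~\eqref{dilog} proves~\eqref{explicit}.

Next fix $0<\epsilon<1$. The uniform probability density on $[-1-\epsilon/2,1+\epsilon/2]$ exceeds $(1-\epsilon)/2$. So does its Poisson integral on $[-1,1]$, at a sufficiently small height $y$. Passing to a Riemann sum, we find an integer $j_0$ and real $\xi_1,\dots,\xi_{j_0}$, independent of $\gamma$, with
\[
\sum_{l=1}^{j_0}\frac{2y}{(x-\xi_l)^2+y^2}>(1-\epsilon)\pi j_0\qquad(|x|\le1).
\]
For $\zeta_l=y+i\xi_l$, minus the logarithm of the product defining $\mathcal Z_{j_0}$ equals $\gamma$ times this sum, up to a uniform error $O(\gamma^2)$. Hence $-\ln\mathcal Z_j\ge(1-\epsilon)\pi\gamma j_0\lfloor j/j_0\rfloor$ for all $j$, once $\gamma$ is small. The terms of the sum in~\eqref{sumZ} with $j\ge j_0$ then add up to at most $\Li_2(1/2\nu)/((1-\epsilon)\pi\gamma)$. Those with $j<j_0$ are $O(\ln(1/\gamma))$ by the previous estimate. This proves the upper bound in~\eqref{capacity}.

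\emph{Construction.} It suffices to treat $K=1$, since $K$ independent copies of a system multiply $\mathcal E^\circ$ by $K$. Fix $\tau>0$, and put $n=\lfloor\tau/\pi\gamma\rfloor$, $\tau_n=\pi\gamma n$ and $x_j=-1+2j/n$. Define the $n\times n$ Toeplitz matrix
\[
U_{jk}=\int_0^1e^{-\tau_nt}e^{-2\pi i(j-k)t}dt=\frac{(1-e^{-\tau_n})/\pi n}{\gamma+i(x_j-x_k)} .
\]
Its symbol lies in $(0,1)$ almost everywhere, so $0<U<I$. The second expression shows that $DU+UD^\dagger=uu^\dagger$ with a constant vector $u$. Lemma~\ref{lem:build} yields
\[
\mathcal E^\circ_{\rm opt}\ge\sum_{k=3}^n\Phi(-\ln\sigma_k).
\]
Szeg\H o's theorem~\cite{GS58} states that the empirical eigenvalue distribution of the Toeplitz matrices of a bounded real symbol converges to the distribution of the symbol. Our symbols converge uniformly to $e^{-\tau t}$ as $\gamma\to0$, so the distribution of the $\sigma_k$ converges to that of $e^{-\tau t}$ with $t$ uniform on $[0,1]$. Apply this to bounded truncations of $\Phi$, for which the two omitted terms are negligible, and then remove the truncation. We obtain
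\[
\liminf_{\gamma\to0}\pi\gamma\,\mathcal E^\circ_{\rm opt}\ge\tau\int_0^1\Phi(\tau t)\,dt=\int_0^\tau\Phi\,dt .
\]
Letting $\tau\to\infty$ and using~\eqref{dilog} proves~\eqref{capacity}.
\end{proof}

\begin{rmk}
The uncertainty relation gives $\lambda_1\ge1/(4\|V\|)$. By Lemma~\ref{lem:symp}, both upper bounds in Theorem~\ref{thm:ent} therefore hold for the full logarithmic negativity $\mathcal E$ after adding $K\ln(2\|V\|)$.
\end{rmk}

\begin{rmk}
A passive Hamiltonian is diagonalized by a passive transformation, which leaves identical thermal baths unchanged. Hence the lower bounds on $J$ and the upper bounds on the relaxation rate and on $\mathcal E^\circ$ hold for every passive Hamiltonian whose normal frequencies lie in $[-\Omega,\Omega]$. The $m_j$ are then the occupations of the normal modes. This covers the single-reservoir chains and lattices of~\cite{MWPY17,YC20,ZV21}.
\end{rmk}

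\section{Example}\label{sec:ex}
When all the weights equal $w$, equations~\eqref{Pdef} and~\eqref{Jfreq} give
\begin{equation}\label{equal}
J=w\sum_{k,l=1}^N\frac{y_k+y_l}{(x_k-x_l)^2+(y_k+y_l)^2}.
\end{equation}

\begin{exam}
In~\cite[Example~2]{MPW17}, a two-mode squeezed state is generated with $\omega_{1,2}=\pm1$ and $\hat L=\hat c_1+\hat c_2$. Here $z_{1,2}=(\pm\sqrt3+i)/2$, so the relaxation rate is $1/2$ and $J=5w/2$. Multiplying $\hat L$ by $\sqrt2$ gives $z_1=z_2=i$. The sensitivity drops to $2w$, and the rate rises to $1$, the maximum that Theorem~\ref{thm:speed} allows for $\Omega=1$.
\end{exam}

\begin{exam}
Consider $N/2$ identical entangled pairs, as in~\cite[Example~4]{MPW17}. Designs of the form~\eqref{design} approach the optimal sensitivity $c_*wN^2/\Omega$. By~\eqref{equal}, the fastest generator has $J=wN^2/(2\Delta)\sim wN^3/(\pi\Omega)$. Thus maximizing the relaxation rate misses the optimal robustness by a factor of order $N$.
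\end{exam}

\begin{exam}
Take $\Omega=1$, $\gamma=0.01$ and $\bar n=10$, as in the two-mode examples of~\cite{MPW17}. By~\eqref{explicit}, every single-channel system has $\mathcal E^\circ<4.83$, whatever its size and coupling strength. At zero temperature, $\Li_2(1)=\pi^2/6$ and~\eqref{capacity} becomes $\mathcal E^\circ_{\rm opt}\sim\pi K\Omega/(6\gamma)$.
\end{exam}

\section{Conclusion}\label{sec:end}
For bounded frequencies and identical thermal baths, we have found the asymptotically optimal first-order robustness of the single-channel generators of~\cite{MPW17}, assuming noise weights bounded above and away from zero. We have also given a sharp bound on their relaxation rate. For general $K$-channel systems, we have found the weak-noise asymptotics of the largest trimmed logarithmic negativity. All three limits are set by the bandwidth and cannot be overcome by stronger dissipation.

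Two questions remain. Theorem~\ref{thm:rob} concerns the derivative at $\gamma=0$ of systems that generate the target exactly, and it does not give the best fidelity at a fixed positive $\gamma$. The construction in Theorem~\ref{thm:ent} gives no bound on the number of auxiliary modes or on the energy, and its steady state is mixed. It would be useful to know how closely~\eqref{capacity} can be approached when these resources are limited.

\begin{thebibliography}{99}
\bibitem{KY12} K. Koga and N. Yamamoto, ``Dissipation-induced pure Gaussian state,'' \emph{Phys. Rev. A}, vol.~85, 022103, 2012.
\bibitem{MPW17} S. Ma, I. R. Petersen, and M. J. Woolley, ``Linear quantum systems with diagonal passive Hamiltonian and a single dissipative channel,'' \emph{Systems Control Lett.}, vol.~99, 2017; arXiv:1511.04929.
\bibitem{MWPY17} S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, ``Pure Gaussian states from quantum harmonic oscillator chains with a single local dissipative process,'' \emph{J. Phys. A}, vol.~50, 135301, 2017.
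\bibitem{YC20} Y. Yanay and A. A. Clerk, ``Reservoir engineering with localized dissipation: Dynamics and prethermalization,'' \emph{Phys. Rev. Research}, vol.~2, 023177, 2020.
\bibitem{ZV21} S. Zippilli and D. Vitali, ``Dissipative engineering of Gaussian entangled states in harmonic lattices with a single-site squeezed reservoir,'' \emph{Phys. Rev. Lett.}, vol.~126, 020402, 2021.
\bibitem{PC24} A. Pocklington and A. A. Clerk, ``Universal time-entanglement trade-off in open quantum systems,'' arXiv:2404.03625, 2024.
\bibitem{GMS13} M. G. Genoni, S. Mancini, and A. Serafini, ``On the optimal feedback control of linear quantum systems in the presence of thermal noise,'' arXiv:1203.3831, 2012.
\bibitem{M26} F. Massel, ``Quantum limits on squeezing,'' arXiv:2604.22500, 2026.
\bibitem{C72} D. N. Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Analyse Math.}, vol.~25, pp.~169--191, 1972.
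\bibitem{V90} K. Veseli\'c, ``On linear vibrational systems with one dimensional damping II,'' \emph{Integral Equations Operator Theory}, vol.~13, pp.~883--897, 1990.
\bibitem{CNRV04} S. J. Cox, I. Naki\'c, A. Rittmann, and K. Veseli\'c, ``Lyapunov optimization of a damped system,'' \emph{Systems Control Lett.}, vol.~53, pp.~187--194, 2004.
\bibitem{F50} R. M. Fano, ``Theoretical limitations on the broadband matching of arbitrary impedances,'' \emph{J. Franklin Inst.}, vol.~249, pp.~57--83 and 139--154, 1950.
\bibitem{C26} M. V. Churilov, ``Sharp passive broadband limits for multiresonator quantum memories,'' arXiv:2607.10704, 2026.
\bibitem{P00} T. Penzl, ``Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case,'' \emph{Systems Control Lett.}, vol.~40, pp.~139--144, 2000.
\bibitem{BT17} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, pp.~1227--1248, 2017.
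\bibitem{TC12} M. Tsang and C. M. Caves, ``Evading quantum mechanics: Engineering a classical subsystem within a quantum environment,'' \emph{Phys. Rev. X}, vol.~2, 031016, 2012.
\bibitem{WC13} M. J. Woolley and A. A. Clerk, ``Two-mode back-action-evading measurements in cavity optomechanics,'' \emph{Phys. Rev. A}, vol.~87, 063846, 2013.
\bibitem{VW02} G. Vidal and R. F. Werner, ``Computable measure of entanglement,'' \emph{Phys. Rev. A}, vol.~65, 032314, 2002.
\bibitem{HJ91} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{GS58} U. Grenander and G. Szeg\H o, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\end{thebibliography}

\end{document}
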